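\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\SR}{\mathfrak S}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\boff}{b_{\mathrm{off}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

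\title{When Is Gaussian Width the Minimax Rate\\ for Offline-to-Online Linear Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic linear bandits on a fixed action set, with offline data of arbitrary coverage. Gaussian width describes what fixed designs can achieve. For adaptive algorithms it is known to be the right rate on a few action sets and the wrong rate on others. We identify the property that separates the two cases. On a family of action sets, Gaussian width is a minimax lower bound for every offline coverage if and only if the sets do not project onto arbitrarily large multi-armed bandits, or equivalently, their support norms have uniformly finite cotype. This holds for both simple and cumulative regret. For every action set, we also give an algorithm whose regret is bounded by a localized Gaussian width without logarithmic factors. We prove a lower bound that matches it whenever the hardest set of near-optimal actions has the same property. As a consequence, we determine the minimax regret up to constants, for every offline design and horizon, on all $\ell_p$ and Schatten-$p$ balls with $1<p\le\infty$, all centered zonoids, and all symmetric strongly convex sets.
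\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner picks actions $A_1,\dots,A_T$ from a known set $\cA\subset\R^d$ and sees noisy values of $\ip{A_t,\theta_*}$ for an unknown vector $\theta_*$. It is judged by the reward it loses along the way, its \emph{regret}, or by the gap of a final recommendation, its \emph{simple regret}. In the offline-to-online problem it also starts with a dataset whose information matrix is $\Voff$. We ask how the best achievable performance depends on the pair $(\cA,\Voff)$.

There is a natural candidate. Let $w_T$ be the Gaussian width of $\cA$ in the geometry of the best combined offline and online design. Chandak, Tkachuk, Tan and Szepesv\'ari \cite{ctts} showed that this width governs the simple regret of fixed designs. Their matching lower bounds for adaptive algorithms concern the Euclidean ball under two patterns of coverage, and they left arbitrary coverage open.

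The difficulty is present even without offline data. Adaptive lower bounds of order $w_T$ have been proved one action set at a time, and they cannot hold for all sets. Median elimination beats the width by a factor $\sqrt{\log d}$ on a multi-armed bandit \cite{emm}, and Maiti, Xu and Jamieson \cite{mxj} found a union of balls on which the gain is polynomial. Which property of an action set makes adaptivity useful is listed as an open problem in \cite{value}.

We show that a hidden multi-armed bandit is the only obstruction. Its size is measured by an integer $\kappa(\cA)$, the \emph{arm number}. This number is large exactly when some linear image of the symmetrized convex hull of $\cA$ is within a constant factor of a high-dimensional cross-polytope. It is bounded independently of $d$ for the ball, the cube and many other sets. Our contributions are as follows.
\begin{enumerate}
\item For every action set and every offline design, every adaptive algorithm has worst-case simple regret at least of order $w_T/\sqrt{\kappa(\cA)}$. The exponent of $\kappa$ cannot be improved (Theorem~\ref{thm:simple} and Remark~\ref{rem:sharp}).
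\item Conversely, every action set with a large arm number has an offline design on which adaptivity beats the width (Theorem~\ref{thm:converse}). This gives an exact dichotomy for both notions of regret (Corollary~\ref{cor:dichotomy}).
\item For every action set and every offline design, we give an algorithm with regret $O(1+T\gamma_T)$, where $\gamma_T$ is a localized width. We prove a lower bound that loses only the square root of the arm number of one set of near-optimal actions (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For two large classes of action sets we deduce that the minimax regret is of order $T\min\{1,w_T\}$, for all $\Voff$ and all $T$ (Corollary~\ref{cor:global}). Table~\ref{tab:results} lists some cases.
\end{enumerate}

Section~\ref{sec:setting} fixes the model and defines the arm number. Section~\ref{sec:prior} explains why the fixed-design argument fails for adaptive algorithms and supplies the two tools that repair it. Sections~\ref{sec:pure} and~\ref{sec:regret} treat pure exploration and regret. Related work and all proofs are in the appendix.

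\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
\textbf{Action set} & \textbf{Offline coverage} & \textbf{Minimax regret}\\
\midrule
$B_2^d$ \cite{ctts} & $k$ uncovered directions & $k\sqrt T$, up to logarithms\\
\midrule
Cotype 2, or strongly convex & arbitrary & $Tw_T$\\
$B_2^d$ & arbitrary & $T\min_{0\le k\le d}\big(k^2/T+\sum_{i>k}1/\nu_i\big)^{1/2}$\\
$B_\infty^d$ & diagonal & $T\sum_i(\nu_i+T)^{-1/2}$\\
$B_p^d$, $1<p\le2$ & none & $d^{3/2-1/p}\sqrt T$\\
\bottomrule
\end{tabular}
\caption{The last four rows follow from Corollary~\ref{cor:global}. They hold up to constants after taking the minimum with $T$. Here $\nu_1\le\dots\le\nu_d$ are the eigenvalues of $\Voff$.}
\label{tab:results}
\end{table}

\section{Problem Setting: Offline Data and General Action Sets}\label{sec:setting}

Let $\cA\subset\R^d$ be compact, span $\R^d$ and contain at least two points. Write $K=\conv\cA$. The offline data consist of fixed vectors $x_s$ and rewards $y_s=\ip{x_s,\theta_*}+\eta_s'$, with independent standard Gaussian noise. Put $\Voff=\sum_sx_sx_s^\top$ and $\boff=\sum_sy_sx_s$. We allow any $\Voff\succeq0$, including zero, and do not require $x_s\in\cA$. If $\cA$ contains a neighborhood of the origin, every such matrix is produced by actions in $\cA$.

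In round $t\in[T]$ the learner chooses $A_t\in\cA$ and observes $R_t=\ip{A_t,\theta_*}+\eta_t$, with fresh standard Gaussian noise. It may use all earlier data and its own randomness. The gap of a point $x\in K$ under $\theta$ is $\Delta_\theta(x)=\max_{a\in\cA}\ip{a-x,\theta}$. A compact set $X$ has the support seminorm
\[
|v|_X=\tfrac12\max_{x,y\in X}\ip{x-y,v}.
\]
As in \cite{ctts}, gaps are at most $2$ for regret minimization and unrestricted for pure exploration. Thus, with $\Theta=\{\theta:|\theta|_K\le1\}$ and a recommendation $\hat A\in\cA$, the minimax values are
\[
\Reg_T=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\ \E_\theta\sum_{t=1}^T\Delta_\theta(A_t),
\qquad
\SR_T=\inf_{\text{algorithms}}\ \sup_{\theta\in\R^d}\ \E_\theta\,\Delta_\theta(\hat A).
\]

A \emph{design} is a distribution $\pi$ on $\cA$. We set $V(\pi)=\E_\pi[aa^\top]$ and $H(\pi)=\Voff+TV(\pi)$. For $H\succ0$ and $g\sim\cN(0,I_d)$, define
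\[
\gw(X;H)=\E\max_{x\in X}\ip{x,H^{-1/2}g}=\E|H^{-1/2}g|_X,
\qquad
w_T=\inf_\pi\gw(K;H(\pi)).
\]
Infima over designs are always restricted to $H(\pi)\succ0$. Our assumptions give $0<w_T<\infty$.

\begin{definition}[Arm number]\label{def:kappa}
Let $X$ be compact with at least two points, and let $M\ge1$. Then $\kappa_M(X)$ is the largest $n$ for which there are $v_1,\dots,v_n\in\R^d$ with
\[
|v_i|_X\ge1\ \text{ for all } i,\qquad \E\Big|\sum_{i=1}^n\sigma_iv_i\Big|_X\le M,
\]
where the $\sigma_i$ are independent uniform signs. We write $\kappa=\kappa_{M_0}$, where $M_0\ge4$ is a universal constant fixed in the proof of Theorem~\ref{thm:lower}.
\end{definition}

Each $v_i$ creates a noticeable reward gap on its own, and yet the gaps do not accumulate. This is what happens when $v_i$ raises the mean of the $i$-th arm of a multi-armed bandit. The arm number is nondecreasing in $M$ and invariant under invertible linear maps. John's theorem gives $1\le\kappa_M\le2M^2d$.

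The seminorm $|\cdot|_X$ has \emph{cotype $q$ with constant $C_q$} if
\[
\Big(\sum_i|v_i|_X^q\Big)^{1/q}\le C_q\,\E\Big|\sum_i\sigma_iv_i\Big|_X
\]
for all finite sequences. In that case $\kappa_M(X)\le(MC_q)^q$. Conversely, by the Maurey--Pisier theorem \cite{mp}, a bound on $\kappa$ implies cotype $q<\infty$, with $q$ and $C_q$ depending only on that bound.

\section{Gaussian Priors and Adaptive Designs}\label{sec:prior}

The fixed-design lower bounds of \cite{mxj,ctts} draw $\theta$ from $\cN(0,\delta H^{-1})$, where $H$ is the design matrix and $\delta$ is a small constant. The posterior mean is then a scaled-down copy of the prior, so the learner gains only a fraction of the width. Two things go wrong for an adaptive learner. Its design depends on the prior, and its posterior mean is not Gaussian.

\subsection{A Prior Matched to the Algorithm}

A fixed point removes the first problem. Given a prior, let $\bar\pi$ be the law of $A_t$ for a uniformly random round $t$, averaged over the prior.

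\begin{lemma}[Self-consistent prior]\label{lem:prior}
Fix an algorithm, a vector $\mu$, a number $\delta>0$ and a matrix $H_0\succ0$. There is $\Sigma\succ0$ such that, under the prior $\cN(\mu,\Sigma)$,
\[
\Sigma=\delta\big(H_0+TV(\bar\pi)\big)^{-1}.
\]
\end{lemma}

\subsection{The Size of the Posterior Mean}

If $H_0\succeq\Voff$, the learner uncovers on average at most a $\delta$ fraction of each direction of this prior. That alone does not keep it from finding a good action. With $d$ independent standard Gaussian arms, reading $\delta d$ of them at random finds a value near $\sqrt{2\log(\delta d)}$, which is almost optimal. The following inequality, our main tool, says that such behavior requires a large arm number.

\begin{theorem}[Revealment inequality]\label{thm:reveal}
Let $\theta=\mu+\xi$ with $\xi\sim\cN(0,\Sigma)$ and $\Sigma\succ0$. Run any algorithm, let $\cF$ be generated by all its data and randomness, and put $m=\E[\xi\mid\cF]$. If $\Voff+TV(\bar\pi)\preceq\delta\Sigma^{-1}$, then for every compact $X$ with at least two points and every $M\ge1$,
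\[
\E|m|_X\le\Big(\frac1M+2\sqrt{\delta\,\kappa_M(X)}\Big)\,\E|\xi|_X .
\]
\end{theorem}

The proof runs the algorithm repeatedly, each time on the part of a Gaussian vector that earlier runs left unknown. This places many nearly undistorted copies of $m$ inside one Gaussian. If each copy were almost as large as the Gaussian, the copies would witness a large arm number.

\section{Pure Exploration with Arbitrary Coverage}\label{sec:pure}

\subsection{Lower Bounds}

The two tools combine directly for simple regret.

\begin{theorem}[Minimax simple regret]\label{thm:simple}
For every $\cA$, $\Voff$ and $T\ge1$,
\[
\SR_T\ge\frac{w_T}{91\sqrt{\kappa_4(\cA)}}.
\]
If an algorithm has simple regret at most $\eps$ with probability at least $15/16$ for every $\theta$, then $\eps$ is at least half of the right-hand side. For $T\ge d(d+1)+2$, fixed designs give $\SR_T\le\sqrt2\,w_T$.
\end{theorem}

The upper bound is the in-expectation form of the one in \cite{ctts}. Together, the bounds show that fixed designs are minimax optimal among all algorithms, for every coverage, when the arm number is bounded.

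\begin{remark}[The square root is necessary]\label{rem:sharp}
Let $\Voff=0$ and let $\cA$ be the union of the unit balls of $k$ orthogonal subspaces of dimension $k$. Any design gives some subspace at most $T/k$ pulls, so $w_T\gtrsim k^{3/2}/\sqrt T$. Among $n$ vectors of seminorm at least one, some $n/k$ have Euclidean norm at least one in the same subspace. Their random signed sum has mean norm at least $\sqrt{n/(2k)}$, so $\kappa_4\le32k$. The adaptive algorithm of \cite{mxj} reaches accuracy $\tilde O(k/\sqrt T)=\tilde O(w_T/\sqrt{\kappa_4})$.
\end{remark}

\subsection{When Adaptivity Helps}

No weaker condition than a bounded arm number will do.

\begin{theorem}[Converse]\label{thm:converse}
There is a universal constant $C$ such that the following hold whenever $\kappa=\kappa(\cA)\ge C$.
\begin{enumerate}
\item[(a)] For arbitrarily large $T$ there is $\Voff$ with $\SR_T\le Cw_T/\sqrt{\log\kappa}$.
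\item[(b)] There are $T$ and $\Voff$ with $\Reg_T\le CT\min\{1,w_T\}/(\log\kappa)^{1/3}$.
\end{enumerate}
\end{theorem}

The offline data in this theorem reveal everything except the hidden multi-armed bandit.

\section{Regret Minimization with Arbitrary Coverage}\label{sec:regret}

For regret, information has a price: a learner aiming at average regret $\eps$ can only use designs whose average gap is about $\eps$. We therefore localize the width.

\begin{definition}[Local width]\label{def:gamma}
For $\theta\in\Theta$ and $\eps>0$, the \emph{cap} is $K(\theta,\eps)=\{x\in K:\Delta_\theta(x)\le\eps\}$. Put
\[
w_T(\theta,\eps)=\inf_{\pi:\ \E_\pi\Delta_\theta\le\eps}\gw\big(K(\theta,\eps);H(\pi)\big),
\qquad
\gamma_T(\theta)=\sup_{\eps>0}\min\{\eps,w_T(\theta,\eps)\},
\]
and $\gamma_T=\sup_{\theta\in\Theta}\gamma_T(\theta)$. The cap is \emph{critical for $\theta$} if $\min\{\eps,w_T(\theta,\eps)\}>\gamma_T(\theta)/2$.
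\end{definition}

For $\eps\ge2$ we have $w_T(\theta,\eps)=w_T$, so $w_T\le\gamma_T(\theta)\le\max\{2,w_T\}$. At $\theta=0$ every cap equals $K$, and $\gamma_T(0)=w_T$. Only the average gap of a design is constrained. As in the RegretMED algorithm of Wagenmaker, Katz-Samuels and Jamieson \cite{wkj}, and unlike in phased elimination, a bad but informative action may receive a small weight.

Algorithm~\ref{alg:main} works in phases of doubling length. Each phase mixes designs for caps of all heights around the current estimate. This mixture makes a large error in an estimated gap unlikely in proportion to its cost, so no confidence parameter is needed. The algorithm uses $\gamma_T$, which depends only on $\cA$, $\Voff$ and $T$. We make no claim about its running time.

\begin{algorithm}[t]
\caption{Multiscale Gaussian-width design ($C_0$ is a universal constant)}\label{alg:main}
\begin{algorithmic}[1]
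\STATE \textbf{Input:} $\cA$, $\Voff$, $\boff$, $T$. Set $\hat\theta_0\gets0$.
\STATE Split $\boff$ into independent blocks $b^\ell$ with shares $\alpha_\ell=2^\ell/(2T)$ (Lemma~\ref{lem:split})
\FOR{$\ell=0,\dots,\lfloor\log_2T\rfloor$, stopping once $T$ actions have been taken}
\STATE $n_\ell\gets2^\ell$, \ $\eps_\ell\gets C_0\gamma_T\sqrt{T/n_\ell}$, \ $a_\ell\gets$ an optimal action for $\hat\theta_\ell$
\IF{$\eps_\ell>1$}
\STATE Pull $a_\ell$ for $n_\ell$ rounds and set $\hat\theta_{\ell+1}\gets\hat\theta_\ell$
\ELSE
\STATE Take the design $\pi_\ell$ and seminorm $\Phi_\ell$ of Lemma~\ref{lem:multi} for $(\hat\theta_\ell,a_\ell,\eps_\ell)$
\STATE Round $n_\ell\pi_\ell$ to integer counts $N_\ell$ (Lemma~\ref{lem:round}) and pull each $a$ exactly $N_\ell(a)$ times
\STATE $\tilde\theta_\ell\gets\big(\alpha_\ell\Voff+\sum A_tA_t^\top\big)^{-1}\big(b^\ell+\sum R_tA_t\big)$, with sums over this phase
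\STATE Choose $\hat\theta_{\ell+1}\in\Theta$ minimizing $\Phi_\ell(\,\cdot-\tilde\theta_\ell)$ to within $\eps_\ell$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret upper bound]\label{thm:upper}
For every $\cA$, $\Voff$, $T\ge1$ and $\theta_*\in\Theta$, Algorithm~\ref{alg:main} has expected regret at most $C(1+T\gamma_T)$, where $C$ is universal. If $0\in K$, then also $\Reg_T\le CT\gamma_T$.
\end{theorem}

\subsection{Regret Lower Bounds}

\begin{theorem}[Regret lower bound]\label{thm:lower}
There is a universal $c>0$ such that, for every $\cA$, $\Voff$ and $T\ge1$, every $\theta_0\in\Theta$ and every cap $L$ that is critical for $\theta_0$,
\[
\Reg_T\ge c\,T\min\Big\{1,\frac{\gamma_T(\theta_0)}{\sqrt{\kappa(L)}}\Big\}.
\]
In particular, $\Reg_T\ge cT\min\{1,w_T/\sqrt{\kappa(\cA)}\}$.
\end{theorem}

Taking a cap $L$ that comes within a factor two of the supremum $\gamma_T$, we obtain for every action set and every offline design
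\[
T\min\big\{1,\gamma_T/\sqrt{\kappa(L)}\big\}\ \lesssim\ \Reg_T\ \lesssim\ 1+T\min\{1,\gamma_T\}.
\]
Theorems~\ref{thm:simple}, \ref{thm:converse} and~\ref{thm:lower} immediately give the dichotomy.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
For any family of action sets, of any dimensions, the following are equivalent.
\begin{enumerate}
\item[(i)] The arm numbers of the sets in the family are bounded.
\item[(ii)] For some $c>0$, $\SR_T\ge c\,w_T$ for every set in the family, every $\Voff$ and every $T$.
\item[(iii)] For some $c>0$, $\Reg_T\ge c\,T\min\{1,w_T\}$ for every set in the family, every $\Voff$ and every $T$.
\end{enumerate}
\end{corollary}

On many action sets no cap is harder than the whole set, and the answer is then the global width.

\begin{corollary}[Minimax regret for arbitrary coverage]\label{cor:global}
Let $K=-K$, with gauge $\varrho$. Assume one of the following.
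\begin{enumerate}
\item[(a)] The norm $|\cdot|_K$ has cotype $2$ with constant $C_2$.
\item[(b)] $K$ is strongly convex: $\varrho(\frac{x+y}2)\le1-\alpha\varrho(x-y)^2$ for all $x,y\in K$, for some $\alpha>0$.
\end{enumerate}
Then for every $\Voff$ and every $T\ge1$,
\[
\Reg_T\asymp T\min\{1,w_T\},
\]
with constants depending only on $C_2$ or $\alpha$. This covers centered zonoids and all $\ell_p$ and Schatten-$p$ balls with $1<p\le\infty$. For $\cA=B_p^d$, $\Voff=\diag(\nu)$ and $1/p+1/q=1$, up to constants depending on $p$,
\begin{equation}\label{eq:lp}
w_T\asymp\min\Big\{\Big(\sum_{i=1}^d(\nu_i+t_i)^{-q/2}\Big)^{1/q}:\ t\ge0,\ \|t\|_{\max\{1,p/2\}}\le T\Big\}.
\end{equation}
\end{corollary}

The case $p=2$ settles the arbitrary-coverage question of \cite{ctts} on their action set. It also removes the logarithmic factors in their two regimes.

\section{Conclusion}

Gaussian width lower bounds the performance of adaptive algorithms under every offline coverage exactly when the action set hides no large multi-armed bandit. A localized width bounds the regret on every action set, and it is tight when the hardest cap has bounded arm number.

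We do not obtain a formula for the minimax rate when the relevant arm numbers are large. Theorem~\ref{thm:converse} shows that such a formula must involve more than $w_T$. Our constants are far from optimized, and our upper bounds assume that the offline design is fixed.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.

\appendix
\section*{Appendix}

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$c,\ C$ & Positive universal constants that may change from line to line\\
$\|x\|_H$ & $\sqrt{x^\top Hx}$\\
$B_p^d$ & Unit ball of $\ell_p$ in $\R^d$\\
$\mathbf 1_a$ & Unit mass at the action $a$\\
$|N|,\ V(N)$ & $\sum_aN(a)$ and $\sum_aN(a)aa^\top$, for counts $N$\\
$g$ & Standard Gaussian vector, independent of everything else\\
\bottomrule
\end{tabular}
\end{center}
The Gaussian facts (G1)--(G4) and the other quoted theorems are stated in Appendix~\ref{app:tech}.

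\section{Related Work}

\paragraph{Linear Bandits with Offline Data.}
Vijayan et al.\ \cite{vssp} combine phased elimination with offline data. Their lower bound is for an action set built from the offline spectrum, rather than for a given set. Chandak, Kitamura and Tan \cite{ckt} balance optimism and pessimism. Our starting point is \cite{ctts}, from which we take the model and the Gaussian splitting of the offline data.

\paragraph{Experimental Design and Gaussian Width.}
Width-based designs were introduced for identification in \cite{kjkj} and for regret in \cite{wkj}. The program in Definition~\ref{def:gamma} is a version, with offline data, of the one in \cite{wkj}, which descends from the allocation problem of \cite{ls17}. We add an analysis free of logarithms and a minimax lower bound for this program. Matching the confidence level to the cost of an error is the idea behind MOSS \cite{moss}. For passive observations, Yang and Yuan \cite{yy} also identify Gaussian width as the minimax rate.

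\paragraph{Lower Bounds for a Given Action Set.}
Sharp rates are known for balls, cubes and ellipsoids \cite{rt,shamir,ls,zhc}. The closest work is \cite{mxj}. It proves the fixed-design lower bound by a Gaussian prior, and it shows case by case that adaptivity gains at most logarithmic factors on the ball, the cube, $m$-sets and multi-task bandits. The last two can have large arm number, so those results are not contained in ours. Banerjee and Gopalan \cite{bg} study lower bounds on $\ell_p$ balls. Corollary~\ref{cor:global} shows that the rate $d\sqrt T$ holds for $p\ge2$ and fails for $p<2$. Curvature was exploited in \cite{rt}, and under different reward models in \cite{krap,epm}.

\paragraph{Banach Space Geometry and Adaptivity.}
The link between cotype and copies of $\ell_\infty^n$ is due to Maurey and Pisier \cite{mp}, and we use the quantitative theorem of Alon and Milman \cite{am}. Full-information online learning is governed by martingale type \cite{sst}. Although our process is sequential, a condition on independent signs suffices here. We borrow the word revealment from Schramm and Steif \cite{ss}. Bayesian arguments against adaptive sensing appear in \cite{acd}.

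\section{Missing Results and Details for Section~\ref{sec:prior}}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
The set $\mathcal V=\conv\{aa^\top:a\in\cA\}$ is compact and convex. Map $U\in\mathcal V$ to the matrix $V(\bar\pi)\in\mathcal V$ obtained under the prior $\cN(\mu,\delta(H_0+TU)^{-1})$. This matrix is the integral against the prior of the bounded measurable function $\theta\mapsto\E_\theta[T^{-1}\sum_tA_tA_t^\top]$. The prior depends continuously on $U$ in total variation. So the map is continuous, and Brouwer's theorem gives a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reveal}]
Multiply parameters by $\Sigma^{-1/2}$, and all features and $X$ by $\Sigma^{1/2}$. This reduces to $\Sigma=I$. Write $\omega=\E|g|_X$ and $\kappa=\kappa_M(X)$. Jensen's inequality gives $\E|m|_X\le\omega$, so we may assume $\delta\le1$.

\medskip\noindent\textbf{Step 1 (The posterior).}
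Let $V=\Voff+\sum_tA_tA_t^\top$. The action-selection kernels do not depend on $\theta$ and cancel in Bayes' rule. Hence, given $\cF$, the vector $\xi$ is $\cN(m,S^2)$ with $S=(I+V)^{-1/2}$. Therefore
\begin{equation}\label{eq:stable}
m+Sg\sim\cN(0,I)\qquad\text{and, by symmetry,}\qquad -m+Sg\sim\cN(0,I).
\end{equation}
Since $I-V\preceq S\preceq I$ and $\E V\preceq\delta I$, the matrix $D=\E S$ satisfies $(1-\delta)I\preceq D\preceq I$.

\medskip\noindent\textbf{Step 2 (Many copies inside one Gaussian).}
Let $(m_i,S_i)_{i\le n}$ be independent copies of $(m,S)$. Put
\[
F_1=I,\qquad F_{i+1}=F_iS_i,\qquad z_i=F_im_i.
\]
For any fixed signs, we claim that $\sum_{i\le n}\sigma_iz_i+F_{n+1}g$ is standard Gaussian. Its last two terms equal $F_n(\sigma_nm_n+S_ng)$. By \eqref{eq:stable}, the bracket is standard Gaussian, and it is independent of the first $n-1$ copies. It can thus be replaced by $g$, and the claim follows by induction. Averaging over $g$ and using Jensen's inequality,
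\begin{equation}\label{eq:sum}
\E\Big|\sum_{i\le n}\sigma_iz_i\Big|_X\le\omega.
\end{equation}

\medskip\noindent\textbf{Step 3 (Each copy keeps its size).}
The matrix $F_i$ is independent of $m_i$ and has mean $D^{i-1}$. By Jensen's inequality, $\E|z_i|_X\ge\E|D^{i-1}m|_X$. The matrix $Q=I-D^{i-1}$ satisfies $0\preceq Q\preceq(i-1)\delta I$. Since $m=\E[\xi\mid\cF]$, Jensen's inequality and (G1) give
\[
\E|Qm|_X\le\E|Q\xi|_X\le(i-1)\delta\omega.
\]
Consequently
\begin{equation}\label{eq:each}
\E|z_i|_X\ge\E|m|_X-(n-1)\delta\omega\qquad(i\le n).
\end{equation}

\medskip\noindent\textbf{Step 4 (Few copies can be large).}
Fix the $z_i$ and put $R=\E_\sigma|\sum_i\sigma_iz_i|_X$. Deleting terms cannot increase this average, so $|z_i|_X\le R$ for each $i$. If $R>0$, the vectors $Mz_i/R$ with $|z_i|_X\ge R/M$ satisfy Definition~\ref{def:kappa}, so there are at most $\kappa$ of them. In all cases,
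\[
\frac1n\sum_{i\le n}|z_i|_X\le\Big(\frac1M+\frac\kappa n\Big)R.
\]
Taking expectations and using \eqref{eq:sum} and \eqref{eq:each} gives $\E|m|_X\le(1/M+\kappa/n+(n-1)\delta)\,\omega$. Choose $n=\lceil\sqrt{\kappa/\delta}\,\rceil$.
\end{proof}

\section{Missing Results and Details for Section~\ref{sec:pure}}

\subsection{Simple Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Let $h(v)=\max_{a\in\cA}\ip{a,v}$, so that $2|v|_K=h(v)+h(-v)$.

\medskip\noindent\textbf{Lower bound.}
Fix an algorithm and a design $\pi_1$ with $V(\pi_1)\succ0$. Apply Lemma~\ref{lem:prior} with $\mu=0$, $H_0=H(\pi_1)$ and $\delta=1/(256\kappa_4)$. Since $H_0+TV(\bar\pi)\preceq2H(\frac{\pi_1+\bar\pi}2)$, (G1) gives
\[
\omega:=\E h(\theta)=\E|\theta|_K\ge\sqrt{\delta/2}\;w_T.
\]
Theorem~\ref{thm:reveal} with $M=4$ gives $\E|m|_K\le3\omega/8$. Also $\E h(-m)\ge0$, because $\E m=0$. As $\hat A$ is $\cF$-measurable,
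\[
\E\ip{\hat A,\theta}=\E\ip{\hat A,m}\le\E h(m)\le2\E|m|_K\le\tfrac34\omega.
\]
The Bayes simple regret is thus at least $\omega/4\ge w_T/(64\sqrt{2\kappa_4})$, and $64\sqrt2<91$. Under the high-probability guarantee, the expected simple regret at each $\theta$ is at most $\eps+2|\theta|_K/16$. Averaging over the prior gives $\eps\ge\omega/8$.

\medskip\noindent\textbf{Upper bound.}
By Carath\'eodory's theorem, any $V(\pi)$ is attained by a design with at most $d(d+1)/2+1$ atoms. Pull each atom $\lceil T\pi(a)/2\rceil$ times. This uses at most $T$ pulls and gives total information at least $H(\pi)/2$. Let $e$ be the least-squares error, $\hat A$ the greedy action and $a_*$ an optimal action. Then $\E\Delta_\theta(\hat A)\le\E\ip{\hat A-a_*,e}\le\E h(e)\le\sqrt2\gw(K;H(\pi))$.
\end{proof}

\subsection{The Converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\textbf{Step 1 (Finding the arms).}
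Scale the vectors in Definition~\ref{def:kappa} down to seminorm one. By convexity and symmetry, this does not increase their random-sign average. Apply Lemma~\ref{lem:am} in the quotient by the kernel of $|\cdot|_K$, and rescale. We obtain a matrix $B=[v_1,\dots,v_k]$ with $k\ge c\sqrt\kappa$ and a universal $C_1$ such that
\begin{equation}\label{eq:linf}
\|u\|_\infty/(2C_1)\le|Bu|_K\le\|u\|_\infty/2\qquad(u\in\R^k).
\end{equation}
Fix $a_0\in\cA$. Group the columns in pairs. Replace each pair $v,v'$ by a combination $\beta v+\beta'v'$ orthogonal to $a_0$, with $\max\{|\beta|,|\beta'|\}=1$. This halves $k$, preserves \eqref{eq:linf} and gives $B^\top a_0=0$. Since $\kappa$ is large, we may assume $k\ge4$ and $\log k\ge c\log\kappa$.

The right inequality in \eqref{eq:linf} now gives
\begin{equation}\label{eq:l1}
\sum_i|\ip{a,v_i}|=\max_{\|u\|_\infty\le1}\ip{a-a_0,Bu}\le1\qquad(a\in\cA).
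\end{equation}
The left inequality compares support functions and says that $C_1B^\top(K-K)\supseteq B_1^k$. So there is $Y=[y_1,\dots,y_k]$ with $y_i\in C_1(K-K)$ and $Y^\top B=I$. Put $P=I-BY^\top$. Then $PB=0$, and $\theta=Bu+P\theta$ with $u=Y^\top\theta$.

Take the rows of $\sqrt\nu P$ as the offline features. Then $\Voff B=0$, and the offline rewards provide $z=P\theta+\nu^{-1/2}g$.

\medskip\noindent\textbf{Step 2 (The width is large).}
Let $H=H(\pi)\succ0$ and $G=B^\top HB$. By \eqref{eq:l1}, $\tr G=T\,\E_\pi\|B^\top a\|_2^2\le T$. So at least $k/2$ indices have $G_{ii}\le2T/k$. Let $\zeta\sim\cN(0,G^{-1})$. For two such indices,
\[
\E(\zeta_i-\zeta_j)^2\ge\Var(\zeta_i\mid\zeta_l,\ l\ne i)=1/G_{ii}\ge k/(2T).
\]
Since $H^{-1}\succeq BG^{-1}B^\top$, (G1), \eqref{eq:linf} and (G3) give $\gw(K;H)\ge\E|B\zeta|_K\ge c\sqrt{k\log k/T}$. Thus, for every $\nu$ and $T$,
\begin{equation}\label{eq:wide}
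w_T\ge c\sqrt{k\log k/T}.
\end{equation}

\medskip\noindent\textbf{Step 3 (Querying one coordinate).}
Fix an integer $r\ge1$. A \emph{query to $i$} is an unbiased estimate of $u_i=\ip{y_i,\theta}$ that uses at most $4r$ pulls. We implement it in one of two ways.

For unrestricted $\theta$ and $r\ge d+1$, write $y_i=C_1\sum_j\lambda_ja^{(j)}$ with at most $2(d+1)$ actions and $\sum_j|\lambda_j|\le2$. Pull $a^{(j)}$ exactly $\lceil r|\lambda_j|\rceil$ times and combine the sample means. The error is Gaussian with variance at most $2C_1^2/r$.

For $\theta\in\Theta$ and any $r$, write $y_i=C_1\E[a-a']$ for a random pair of actions. Pull $r$ independent pairs and return $C_1$ times the mean reward difference. Each difference is a Gaussian of variance $2$ plus a term of absolute value at most $2$.

Imagine all answers drawn in advance. Let $e_{ij}$ be the error of the mean of the first $j$ answers for index $i$. In both cases $\E e_{ij}^4\le C/(jr)^2$, so $\sum_j\E e_{ij}^4\le C/r^2$.

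\medskip\noindent\textbf{Step 4 (An algorithm without a union bound).}
Query every index once. Then, for $s=1,\dots,k$, let $\hat u^s$ be the vector of current means and let $a_s$ maximize $\ip{a,B\hat u^s+z}$ over $\cA$. Query one random index, choosing $i$ with probability $|\ip{a_s,v_i}|$ and no index with the remaining probability. This is possible by \eqref{eq:l1}. Finally, recommend $a_s$ for a uniformly random $s$. At most $8kr$ pulls are used.

Fix an optimal action $a_*$ for $\theta$. By the choice of $a_s$,
\[
\Delta_\theta(a_s)\le\sum_i|\ip{a_s,v_i}|\,|\hat u^s_i-u_i|+\sum_i|\ip{a_*,v_i}|\sup_j|e_{ij}|+2|z-P\theta|_K.
\]
The last term has mean at most $r^{-1/2}$ once $\nu$ is large. The middle term has mean at most $Cr^{-1/2}$, by \eqref{eq:l1} and $\E\sup_j|e_{ij}|\le(\sum_j\E e_{ij}^4)^{1/4}$.

The first term is the expected current error of the index queried in step $s$. Each pair $(i,j)$ can be charged in this way at most once, since a query increases $j$. Using $|e|\le r^{-1/2}+r^{3/2}e^4$, the expected sum of the first term over $s$ is at most
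\[
kr^{-1/2}+r^{3/2}\sum_{i,j}\E e_{ij}^4\le Ckr^{-1/2}.
\]
The expected simple regret is therefore at most $C/\sqrt r$.

\medskip\noindent\textbf{Step 5 (Conclusion).}
For (a), take any $r\ge d+1$ and $T=8kr$, and compare with \eqref{eq:wide}. For (b), take $T=8k\lceil\log k\rceil$ and $r=\lceil(\log k)^{2/3}\rceil$, and play the recommendation in all remaining rounds. Then $w_T\ge c$, while the regret is at most $16kr+CT/\sqrt r\le CT/(\log k)^{1/3}$.
\end{proof}

\section{Missing Results and Details for Section~\ref{sec:regret}}

\subsection{Splitting, Multiscale Designs and Rounding}

The first lemma is the splitting of \cite{ctts}, with unequal shares.

\begin{lemma}[Offline data splitting]\label{lem:split}
Let $\alpha_\ell\ge0$ be finitely many numbers with sum at most one. From $\boff$ and independent randomness, one can form independent vectors $b^\ell\sim\cN(\alpha_\ell\Voff\theta_*,\alpha_\ell\Voff)$.
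\end{lemma}
\begin{proof}
Add one share so that the sum is one. Draw independent $z_\ell\sim\cN(0,\alpha_\ell\Voff)$ and put $b^\ell=z_\ell+\alpha_\ell(\boff-\sum_jz_j)$. Since $\boff\sim\cN(\Voff\theta_*,\Voff)$, these vectors are jointly Gaussian with the stated means. Their cross-covariances are $(\alpha_\ell\mathbb I\{\ell=j\}-2\alpha_\ell\alpha_j+2\alpha_\ell\alpha_j)\Voff$.
\end{proof}

The next lemma is used for both the upper and the lower bound.

\begin{lemma}[Multiscale design]\label{lem:multi}
Let $\theta\in\Theta$, let $a_0$ be an optimal action for $\theta$, and let $\eps>\gamma:=\gamma_T(\theta)$. Put
\[
K_j=K(\theta,16^j\eps),\qquad\Phi(v)=16\sum_{j\ge0}8^{-j}|v|_{K_j}.
\]
\begin{enumerate}
\item[(a)] For all $x\in K$, $v\in\R^d$ and $\beta>0$,
\[
|\ip{x-a_0,v}|\le\Phi(v)\Big(1+\frac{\Delta_\theta(x)}\eps\Big)^{3/4}\le\beta\Big(1+\frac{\Delta_\theta(x)}\eps\Big)+\frac{\Phi(v)^4}{\beta^3}.
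\]
\item[(b)] Some finitely supported design $\pi$ has $\pi(a_0)\ge\frac12$, $\E_\pi\Delta_\theta\le\eps$, $H(\pi)\succ0$ and
\[
\gw(K_j;H(\pi))\le3\gamma\,32^{j/2}\quad\text{for all }j\ge0.
\]
In particular $\E\Phi(H(\pi)^{-1/2}g)\le C\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $j$ be the least index with $x\in K_j$. Then $|\ip{x-a_0,v}|\le2|v|_{K_j}\le8^{j-1}\Phi(v)$. If $j\ge1$, minimality gives $8^{j-1}<(\Delta_\theta(x)/\eps)^{3/4}$. This proves the first inequality. For the second, if $\Phi y^{3/4}>\beta y$, then $y^{1/4}<\Phi/\beta$ and so $\Phi y^{3/4}<\Phi^4/\beta^3$.

(b) Since $16^j\eps>\gamma$, the definition of $\gamma$ forces $w_T(\theta,16^j\eps)\le\gamma$. Choose $\pi_j$ with $\E_{\pi_j}\Delta_\theta\le16^j\eps$ and $\gw(K_j;H(\pi_j))\le2\gamma$. With $p_j=\frac{31}{32}32^{-j}$, the design $\pi'=\sum_jp_j\pi_j$ has average gap at most $2\eps$. By Carath\'eodory's theorem, replace it by a finitely supported design with the same first and second moments. Let $\pi=\frac12(\pi'+\mathbf 1_{a_0})$. Then $H(\pi)\succeq\frac{p_j}2H(\pi_j)$, and (G1) gives the width bound. The last claim follows from $\sqrt{32}<8$.
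\end{proof}

Rounding counts upward would cost an additive polynomial in $d$. The following lemma avoids this cost.

\begin{lemma}[Rounding]\label{lem:round}
Let $n\ge1$ be an integer, $\eps\in(0,1]$, $V\succeq0$ and $\Delta:\cA\to[0,2]$ with $\Delta(a_0)=0$. Let $\pi$ be finitely supported, with $\pi(a_0)\ge\frac12$, $\E_\pi\Delta\le\eps$ and $H=V+nV(\pi)\succ0$. Suppose that
\[
\|a-a_0\|_{H^{-1}}\le\rho\,(\eps+\Delta(a))\quad\text{for all }a\in\cA,\qquad\rho=1/150.
\]
Then there are nonnegative integer counts $N$ with
\[
n\le|N|\le Cn,\qquad\sum_aN(a)\Delta(a)\le Cn\eps,\qquad\tfrac12V+V(N)\succeq\tfrac18H.
\]
\end{lemma}
\begin{proof}
Put $f(a)=\eps+\Delta(a)\le3$ and $F=n\E_\pi f\le2n\eps$. For weights $N'$, let $Q(N')=\sum_aN'(a)(a-a_0)(a-a_0)^\top$. We repeatedly use $(x\pm y)(x\pm y)^\top\preceq2xx^\top+2yy^\top$. Since $\pi(a_0)\ge\frac12$, it gives $Q(n\pi)\preceq6H$. We first find integer counts $N'$ with
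\begin{equation}\label{eq:round}
Q(N')\succeq Q(n\pi)-H/4,\qquad\sum_aN'(a)f(a)\le CF.
\end{equation}

If $F<1$, then $\tr(H^{-1}Q(n\pi))\le3\rho^2F<1/4$, and $N'=0$ works.

If $F\ge1$, define $u_a=\big(H^{-1/2}(a-a_0),\ \rho\sqrt{f(a)/F}\big)\in\R^{d+1}$. Then $\|u_a\|_2^2\le12\rho^2$. The positive semidefinite matrix $\sum_an\pi(a)u_au_a^\top$ has diagonal blocks of norm at most $6$ and $\rho^2$, so its norm is at most $7$. Round each $n\pi(a)$ independently to an adjacent integer, preserving its mean. The variance is at most $n\pi(a)$. By Lemma~\ref{lem:kls}, some outcome $N'$ satisfies
\[
\Big\|\sum_a(N'(a)-n\pi(a))u_au_a^\top\Big\|_{\mathrm{op}}\le4\sqrt{84}\,\rho<\tfrac14.
\]
The two diagonal blocks give the two parts of \eqref{eq:round}.

Now set $N=N'+(|N'|+n)\mathbf 1_{a_0}$. The size and cost bounds follow from the second part of \eqref{eq:round}. By the first part,
\[
H\preceq V+2Q(n\pi)+2na_0a_0^\top\preceq\tfrac12H+V+2Q(N')+2na_0a_0^\top\preceq\tfrac12H+V+4V(N).
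\]
This implies the matrix bound.
\end{proof}

\subsection{Regret Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $T\le\sum_\ell n_\ell<2T$, so the offline shares sum to at most one. Each phase has at least $n_\ell$ pulls, so the phases cover the horizon. Gaps are nonnegative, so we may analyze all phases as if they ran to completion. Choosing the estimates from a fixed countable dense subset of $\Theta$ makes every choice measurable. Write $\Delta_*=\Delta_{\theta_*}$ and $\Delta_\ell=\Delta_{\hat\theta_\ell}$.

\medskip\noindent\textbf{Step 1 (One phase).}
Suppose $\eps_\ell\le1$. With $C_0\ge2$ we have $\eps_\ell>\gamma_T$, so Lemma~\ref{lem:multi} applies. Let $H_\ell=(n_\ell/T)H(\pi_\ell)$. Then $\E\Phi_\ell(H_\ell^{-1/2}g)\le C\eps_\ell/C_0$. By (G4) and Lemma~\ref{lem:multi}(a),
\[
\|a-a_\ell\|_{H_\ell^{-1}}\le\tfrac43\E|\ip{a-a_\ell,H_\ell^{-1/2}g}|\le(C/C_0)(\eps_\ell+\Delta_\ell(a)).
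\]
Fix $C_0$ so that Lemma~\ref{lem:round} applies with $V=(n_\ell/T)\Voff$. It gives
\begin{equation}\label{eq:phase}
n_\ell\le|N_\ell|\le Cn_\ell,\qquad\sum_aN_\ell(a)\Delta_\ell(a)\le Cn_\ell\eps_\ell,
\end{equation}
and $\alpha_\ell\Voff+V(N_\ell)\succeq H_\ell/8$.

Condition on the earlier phases and their offline blocks. Then $\tilde\theta_\ell-\theta_*$ is centered Gaussian with covariance at most $8H_\ell^{-1}$. Since $\theta_*\in\Theta$, the error $e=\hat\theta_{\ell+1}-\theta_*$ satisfies $\Phi_\ell(e)\le2\Phi_\ell(\tilde\theta_\ell-\theta_*)+\eps_\ell$. By (G1) and (G2), $\E\Phi_\ell(e)^4\le C\eps_\ell^4$. Lemma~\ref{lem:multi}(a) with $\beta=\eps_\ell/16$ therefore gives a random variable $Z\ge0$ with $\E Z\le C\eps_\ell$ and
\begin{equation}\label{eq:err}
|\ip{x-a_\ell,e}|\le\Delta_\ell(x)/16+Z\qquad\text{for all }x\in K.
\end{equation}

\medskip\noindent\textbf{Step 2 (Errors contract).}
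Let $D_\ell$ be the least $D\ge0$ such that $\Delta_*\le2\Delta_\ell+D$ and $\Delta_\ell\le2\Delta_*+D$ on $K$. Always $D_\ell\le2$. Apply \eqref{eq:err} at $x$ and at an optimal action $a_*$. With $J=D_\ell/8+2Z$, we get $|\ip{x-a_*,e}|\le\Delta_*(x)/8+J$. Equivalently,
\[
\tfrac78\Delta_*(x)-J\le\ip{a_*-x,\hat\theta_{\ell+1}}\le\tfrac98\Delta_*(x)+J.
\]
The left inequality gives $0\le\Delta_{\ell+1}(a_*)\le J$. Since $\Delta_{\ell+1}(x)=\Delta_{\ell+1}(a_*)+\ip{a_*-x,\hat\theta_{\ell+1}}$, it follows that $D_{\ell+1}\le2J$. Hence
\begin{equation}\label{eq:contract}
\E D_{\ell+1}\le\tfrac14\E D_\ell+C\eps_\ell.
\end{equation}
When $\eps_\ell>1$, both \eqref{eq:phase} and \eqref{eq:contract} hold trivially, with $N_\ell=n_\ell\mathbf 1_{a_\ell}$.

\medskip\noindent\textbf{Step 3 (Summing over phases).}
By \eqref{eq:phase}, phase $\ell$ has regret at most $Cn_\ell(\eps_\ell+D_\ell)$. Multiplying \eqref{eq:contract} by $n_{\ell+1}=2n_\ell$ and summing gives $\sum_\ell n_\ell\E D_\ell\le4+C\sum_\ell n_\ell\eps_\ell$. Finally, $\sum_\ell n_\ell\eps_\ell=C_0\gamma_T\sqrt T\sum_\ell2^{\ell/2}\le CT\gamma_T$. This proves the first claim.

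\medskip\noindent\textbf{Step 4 (The case $0\in K$).}
Only $T\gamma_T\le1/9$ needs an argument. Choose $H=H(\pi)$ with $\gw(K;H)\le2w_T$. Since $0\in K$, we have $|\ip{a,v}|\le2|v|_K$, so (G4) gives $\|a\|_{H^{-1}}\le6w_T$ for all $a\in\cA$. Thus $\tr(H^{-1}TV(\pi))\le36Tw_T^2\le\frac12$, which implies $\Voff\succeq H/2$. Always playing the greedy action for the offline least-squares estimate has expected regret at most $T\gw(K;\Voff)\le3Tw_T\le3T\gamma_T$.
\end{proof}

\subsection{Regret Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof the constants $C$ do not depend on $M_0$. Fix an algorithm. Write $\gamma=\gamma_T(\theta_0)$, $\Delta=\Delta_{\theta_0}$ and $L=K(\theta_0,\eps/2)$. Since $L$ is critical, $\eps>\gamma$ and $w_T(\theta_0,\eps/2)>\gamma/2$. Take $a_0$, $K_j$, $\Phi$ and $\pi$ from Lemma~\ref{lem:multi} for $(\theta_0,\eps)$. Put
\[
s=\frac1{M_0}\min\Big\{1,\frac\gamma{\sqrt{\kappa(L)}}\Big\},\qquad\delta=\frac{s^2}{\gamma^2},\qquad\lambda=\frac s{12\eps}.
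\]
Then $s$, $s/\eps$ and $\sqrt{\delta\kappa(L)}$ are all at most $1/M_0$. Lemma~\ref{lem:prior} provides a prior
\[
\theta=\lambda\theta_0+\xi,\qquad\xi\sim\cN(0,\delta\bar H^{-1}),\qquad\bar H=H(\pi)+TV(\bar\pi).
\]
Let $m=\E[\xi\mid\cF]$, and let $u=\E_{\bar\pi}\Delta/\eps$. The number $u$ measures how much the algorithm spends on exploration.

\medskip\noindent\textbf{Step 1 (The posterior mean is small).}
Since $\bar H\succeq H(\pi)$, Lemma~\ref{lem:multi}(b) gives $\E|\xi|_{K_j}\le3s\,32^{j/2}$ and $\E\Phi(\xi)\le Cs$. By Jensen's inequality, the first bound also holds for $m$.

Theorem~\ref{thm:reveal} with $X=L\subseteq K_0$ gives $\E|m|_L\le9s/M_0$. By convexity, $K_j\subseteq a_0+2\cdot16^j(L-a_0)$, so $\E|m|_{K_j}\le18\cdot16^js/M_0$. Taking the better bound for each $j$,
\[
\E\Phi(m)\le Cs\sum_{j\ge0}\min\{2^j/M_0,\ 2^{-j/2}\}\le CsM_0^{-1/3}.
\]
Jensen's inequality and (G2) give $\E\Phi(m)^7\le\E\Phi(\xi)^7\le Cs^7$. By Cauchy--Schwarz,
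\begin{equation}\label{eq:m4}
\E\Phi(m)^4\le\big(\E\Phi(m)\big)^{1/2}\big(\E\Phi(m)^7\big)^{1/2}\le Cs^4M_0^{-1/6}.
\end{equation}

\medskip\noindent\textbf{Step 2 (The reward of the algorithm).}
Each $A_t$ is $\cF$-measurable, so $\E\ip{A_t-a_0,\theta}=\E[-\lambda\Delta(A_t)+\ip{A_t-a_0,m}]$. Apply Lemma~\ref{lem:multi}(a) with $\beta=s/24$, and then \eqref{eq:m4}:
\begin{equation}\label{eq:alg}
\frac1T\sum_t\E\ip{A_t-a_0,\theta}\le-\frac{su}{12}+\frac{s(1+u)}{24}+CsM_0^{-1/6}.
\end{equation}

\medskip\noindent\textbf{Step 3 (The reward of the optimal action).}
The design
\[
\pi'=\frac{\pi+\bar\pi}{2(1+u)}+\frac u{1+u}\mathbf 1_{a_0}
\]
has $\E_{\pi'}\Delta\le\eps/2$ and $H(\pi')\succeq\bar H/(2(1+u))$. By (G1),
\[
\gamma/2<\gw(L;H(\pi'))\le\sqrt{2(1+u)}\,\gw(L;\bar H).
\]
On $L$ we have $\ip{x-a_0,\lambda\theta_0}\ge-s/24$. Therefore
\begin{equation}\label{eq:opt}
\E\max_{x\in K}\ip{x-a_0,\theta}\ge\sqrt\delta\,\gw(L;\bar H)-\frac s{24}\ge\frac s{3\sqrt{1+u}}-\frac s{24}.
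\end{equation}
Subtracting \eqref{eq:alg} from \eqref{eq:opt}, the Bayes regret per round is at least
\[
s\Big(\frac1{3\sqrt{1+u}}+\frac{u-2}{24}-CM_0^{-1/6}\Big)\ge s\Big(\frac1{24}-CM_0^{-1/6}\Big).
\]
The last inequality follows by treating $u\le3$ and $u\ge3$ separately.

\medskip\noindent\textbf{Step 4 (Restricting to $\Theta$).}
We have $|\lambda\theta_0|_K\le\frac12$. If $\theta\notin\Theta$, then $|\xi|_K>\frac12$, and every gap is at most $2|\theta|_K\le4|\xi|_K\le32|\xi|_K^4$. Since $\Delta\le2$, Lemma~\ref{lem:multi}(a) gives $|\xi|_K\le\Phi(\xi)(1+2/\eps)^{3/4}$. By (G2),
\[
\E|\xi|_K^4\le Cs\,(s+2s/\eps)^3\le Cs/M_0^3.
\]
So parameters outside $\Theta$ contribute at most $Cs/M_0^3$ to the Bayes regret per round. Fix $M_0\ge4$ large enough that the two error terms sum to at most $s/48$. Then the worst-case regret over $\Theta$ is at least $Ts/48$. The last claim of the theorem is the case $\theta_0=0$.
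\end{proof}

\subsection{Action Sets Governed by the Global Width}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower} and the bound $\Reg_T\le2T$, it suffices to bound $\kappa(\cA)$ and to show $w_T(\theta,\eps)\lesssim w_T$ for every cap. Fix a cap $L=K(\theta,\eps)$ and a design $\pi_0$ with $\gw(K;H(\pi_0))\le2w_T$. Write $H_0=H(\pi_0)$.

\medskip\noindent\textbf{Cotype 2.}
Here $\kappa\le(M_0C_2)^2$. If $\sum_iv_iv_i^\top\preceq H_0^{-1}$, then (G4) and (G1) give
\[
\Big(\sum_i|v_i|_K^2\Big)^{1/2}\le\tfrac43C_2\,\E\Big|\sum_ig_iv_i\Big|_K\le3C_2w_T=:\omega.
\]
Lemma~\ref{lem:pietsch} gives $S\succ0$ with $|v|_K\le\|v\|_S$ and $\tr(SH_0^{-1})\le\omega^2$. After the change of coordinates $a\mapsto S^{-1/2}a$, we have $K\subseteq B_2^d$ and $\tr H_0^{-1}\le\omega^2$.

Let $\lambda=\sqrt T/\omega$. Adding $U\succeq0$ to $V\succeq0$ decreases $\tr(V+\lambda I)^{-1}$ by at most $\tr U/\lambda^2$. Since $\tr V(\pi_0)\le1$,
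\begin{equation}\label{eq:trace}
\tr(\Voff+\lambda I)^{-1}\le\tr H_0^{-1}+T/\lambda^2\le2\omega^2.
\end{equation}
Put $W=\lambda\Voff(\Voff+\lambda I)^{-1}$. Then $W\preceq\Voff$, and $\lambda I-W=\lambda^2(\Voff+\lambda I)^{-1}$ is positive definite with trace at most $2T$.

Let $\pi$ maximize $\det(W+TV(\pi))$ among designs with $\E_\pi\Delta_\theta\le\eps$. Put $U=TV(\pi)$, $G=W+U\succ0$ and $k=\tr(G^{-1}U)$. Every $x\in L$ is the mean of a feasible design $\pi'$, and $xx^\top\preceq V(\pi')$. First-order optimality gives
\[
\|x\|_{G^{-1}}^2\le\tr(G^{-1}V(\pi'))\le k/T.
\]
Since $G\preceq\lambda I+U$,
\[
k=d-\tr(G^{-1}W)\le\tr\big((\lambda I+U)^{-1}(U+\lambda I-W)\big)\le3T/\lambda=3\omega\sqrt T.
\]
Next, $H(\pi)\succeq G$ and $\Voff^{1/2}H(\pi)^{-1}\Voff^{1/2}\preceq I$. With \eqref{eq:trace}, these give
\[
\tr(GH(\pi)^{-1})=\tr(WH(\pi)^{-1})+\tr(UH(\pi)^{-1})\le2\lambda\omega^2+k\le5\omega\sqrt T.
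\]
By Cauchy--Schwarz, $\gw(L;H(\pi))\le\sqrt{k/T}\,\sqrt{\tr(GH(\pi)^{-1})}\le\sqrt{15}\,\omega$.

\medskip\noindent\textbf{Strongly convex sets.}
If $\eps\ge2|\theta|_K$, then $w_T(\theta,\eps)=w_T$. Otherwise let $r=\eps/(2|\theta|_K)<1$ and let $a_0$ be optimal for $\theta$. For $x\in L$,
\[
|\theta|_K-\eps/2\le\ip{\tfrac{x+a_0}2,\theta}\le|\theta|_K\big(1-\alpha\varrho(x-a_0)^2\big).
\]
Thus $L\subseteq a_0+\sqrt{r/\alpha}\,K$. The design $\pi=r\pi_0+(1-r)\mathbf 1_{a_0}$ has average gap at most $\eps$, and $H(\pi)\succeq rH_0$. By (G1), $\gw(L;H(\pi))\le2w_T/\sqrt\alpha$.

The norm $|\cdot|_K$ is dual to $\varrho$. It is therefore $2$-uniformly smooth and has type $2$, with a constant depending only on $\alpha$ \cite[Section~1.e]{ltz}. By Lemma~\ref{lem:am}, it contains $\ell_\infty^k$ with $k\ge c\sqrt\kappa$, up to a universal distortion. For $2^j\le k$, that space contains $\ell_1^j$ isometrically, and the type $2$ constant of $\ell_1^j$ is at least $\sqrt j$. This bounds $\kappa$ in terms of $\alpha$.

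\medskip\noindent\textbf{Examples.}
For $1<p\le2$, the $\ell_p$ and Schatten-$p$ balls satisfy (b) with $\alpha=(p-1)/8$ \cite{bcl}. For $2\le p\le\infty$, their dual norms have cotype $2$ with a universal constant \cite{tj}. So does the support norm of a centered zonoid, which embeds in $L_1$.

For \eqref{eq:lp}, (G2) shows that $\gw(B_p^d;H)$ is comparable to $(\sum_i(H^{-1})_{ii}^{q/2})^{1/q}$. Also $(H^{-1})_{ii}\ge1/H_{ii}$, with equality for diagonal $H$. The diagonal $t$ of $TV(\pi)$ always satisfies the constraint in \eqref{eq:lp}. Conversely, every such $t$ arises from a diagonal $TV(\pi)$: mix $0$ and the basis vectors if $p\le2$, and give the coordinates of $(\sqrt{t_i/T})_i$ random signs if $p\ge2$. This proves \eqref{eq:lp}.

The last two rows of Table~\ref{tab:results} follow by taking $t_i=T$ and $t_i=T/d$, which are optimal by monotonicity and by convexity, respectively. For the Euclidean ball, rotate so that $\Voff$ is diagonal. Spreading $t$ evenly over the first $k$ coordinates gives the upper bound in the table. Conversely, if exactly $k$ indices have $t_i>\nu_i$, then $\sum_i(\nu_i+t_i)^{-1}\ge\frac12(k^2/T+\sum_{i>k}1/\nu_i)$.
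\end{proof}

\section{Technical Results}\label{app:tech}

\begin{lemma}[Gaussian facts, see {\cite[Chapters 3 and 4]{lt}}]
Let $\Psi$ be a seminorm on $\R^d$ and let $\xi,\xi'$ be centered Gaussian vectors.
\begin{enumerate}
\item[(G1)] If $\operatorname{Cov}(\xi)\preceq t^2\operatorname{Cov}(\xi')$ with $t\ge0$, then $\E\Psi(\xi)\le t\,\E\Psi(\xi')$.
\item[(G2)] For $r\ge1$, $(\E\Psi(\xi)^r)^{1/r}\le C\sqrt r\,\E\Psi(\xi)$.
\item[(G3)] (Sudakov) If $\E(\xi_i-\xi_j)^2\ge t^2$ for all distinct $i,j\le n$, then $\E\max_{i\le n}\xi_i\ge ct\sqrt{\log n}$.
\item[(G4)] $\E|g_1|\ge\frac34$. Hence, by Jensen's inequality, $\E\Psi(\sum_i\sigma_iv_i)\le\frac43\E\Psi(\sum_ig_iv_i)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Alon--Milman \cite{am}]\label{lem:am}
Let $x_1,\dots,x_n$ be unit vectors in a normed space with $\E\|\sum_i\sigma_ix_i\|\le M$. There is $J\subseteq[n]$ with $|J|\ge c\sqrt n/M$ such that, for all scalars $u_i$,
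\[
c\max_{i\in J}|u_i|\le\Big\|\sum_{i\in J}u_ix_i\Big\|\le CM\max_{i\in J}|u_i|.
\]
\end{lemma}

\begin{lemma}[Kyng--Luh--Song {\cite[Theorem 1.4]{kls}}]\label{lem:kls}
Let $X_1,\dots,X_n$ be independent real random variables with finite support, and let $u_1,\dots,u_n$ be vectors. There are values $x_i$ in the support of $X_i$ such that
\[
\Big\|\sum_i(x_i-\E X_i)u_iu_i^\top\Big\|_{\mathrm{op}}\le4\Big\|\sum_i\Var(X_i)(u_iu_i^\top)^2\Big\|_{\mathrm{op}}^{1/2}.
\]
\end{lemma}

\begin{lemma}[Pietsch factorization for a Euclidean domain \cite{pietsch}]\label{lem:pietsch}
Let $\Psi$ be a norm on $\R^d$ and $H\succ0$. Suppose that $\sum_i\Psi(v_i)^2\le\omega^2$ whenever $\sum_iv_iv_i^\top\preceq H^{-1}$. Then there is $S\succ0$ with $\Psi(v)\le\|v\|_S$ for all $v$ and $\tr(SH^{-1})\le\omega^2$.
\end{lemma}

\end{document}
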